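# Structure Graphs beyond the Lattice Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimilarity of structure graphs simplifies a Boolean equation system using little more than associativity and commutativity. We ask which further laws can be afforded. A set of laws is *affordable* if a sound polynomial-time test recognises every equality that follows from these laws, the lattice laws, the equations of the system and bisimilarity. We first give a lower bound for systems with free variables. Unless P = NP, no law $x\wedge(y\vee z)\le t$ is affordable except those valid in all lattices, and neither is the modular law or any $m$-distributive law. Our main result is that the lattice laws are nevertheless not the limit: we construct a law in six variables that fails in a finite lattice and is affordable. The test is given by seven deduction rules, and it may recognise more than the law implies.

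## 1 Introduction

*Boolean equation systems* [13] are a common target for model checking and equivalence checking, and they tend to be large. Reniers and Willemse [15] attach a *structure graph* to such a system and show that bisimilar nodes have the same value, so that a system can be minimised before it is solved. The theory was extended to systems with free variables in [11]. Its deduction rules build in the associativity and commutativity of $\wedge$ and $\vee$. Absorption and distributivity are left out on purpose, for reasons of complexity. How much logic can such a method contain?

The two ends of the scale are known. The consequences of finitely many equations under the lattice laws, absorption included, can be recognised in polynomial time [16, 2]. With distributivity the problem becomes coNP-hard [8]. In between lie the *proper* laws, which hold for the Booleans but not in every lattice. To rule out such a law, it is not enough to show that its consequences are hard to recognise. A simplifier may identify more than its laws prescribe, as long as it is sound. We therefore call a set of laws *affordable* if some sound polynomial-time test recognises *at least* its consequences, where the equations of the system may be used as hypotheses (Definition 2.2).

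We prove two results.

1. Unless P = NP, no proper law of the form $x\wedge(y\vee z)\le t$ is affordable, whatever the formula $t$. The same holds for the modular law, for the $m$-distributive laws, for the laws of any one finite lattice, and for the duals of all these (Corollary 3.5). This lower bound uses systems with free variables.
2. There is an affordable proper law (Theorem 4.9). It has the form $(x_1\vee x_1')\wedge(x_2\vee x_2')\wedge(x_3\vee x_3')\le t_7$, for an explicit formula $t_7$.

The first result suggests that any amount of distributivity, applied often enough, encodes an exhaustive case analysis. The second shows that this is false. A derivation from our law may pass through arbitrarily large formulae, yet its conclusion can always be reached by reasoning about two nodes of the graph at a time. We know of no earlier example of an affordable proper law.

**Related Work.** Hunt, Rosenkrantz and Bloniarz [8] prove that equivalence of formulae is coNP-hard over every non-trivial finite or distributive lattice. Herrmann [6] gives finer results for modular lattices of finite height, and Lipshitz [12] shows that the word problem for modular lattices is undecidable. These results are stated for the exact theories. Hutchinson and Czédli [9] test identities of submodule lattices by linear algebra, but their test takes no hypotheses. Guilloud and Kunčak [5] obtain a sound polynomial-time logic with hypotheses by adding negation to the lattice laws, without adding a lattice law. For equation systems, bisimilarity modulo all Boolean laws is Willemse's *consistent correlation* [17]; see [4] for the corresponding preorder and its complexity.

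Several ingredients below are borrowed. That short consistent lists of partial solutions force a solution is the theme of Barto and Kozik [1], and Lemma 3.3 ends with an elementary instance of it. Bounding the number of assumptions in a derivation is a form of local consistency [3]. The nested formulae in our law are modelled on those of Jónsson and Rival [10], and our lattice is built by repeatedly adding witnesses, as in the chase [14]. What is new is the law, and the argument that this process never needs more than two assumptions.

**Outline.** Section 2 fixes the notions of law and affordability. Section 3 proves the lower bound, and Section 4 constructs the affordable law. Section 5 contains a small application, and Section 6 lists what remains open.

## 2 Preliminaries

*Formulae* are built from proposition variables by finite conjunctions and disjunctions. The empty ones are $\mathsf{true}$ and $\mathsf{false}$. An *equation system* $\mathcal E$ is a finite sequence of equations $(\mu X=f_X)$ or $(\nu X=f_X)$ with distinct left-hand sides. These variables are *bound*, and all others are *free*. A *block* is a maximal run of equations with the same sign. Two variables have the same *rank* if they are bound in the same block.

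An *environment* $\eta$ maps variables to the Booleans $\mathbb B$. The *solution* $[\![\mathcal E]\!]\eta$ is again an environment, and can be defined block by block [13]. The solution of the empty system is $\eta$. If $\mathcal B$ is a block, then $[\![\mathcal B\,\mathcal E']\!]\eta=[\![\mathcal E']\!]\eta[v]$. Here $v$ assigns values to the variables of $\mathcal B$, and is the least (for $\mu$) or greatest (for $\nu$) fixed point of the monotone map

$$v\mapsto\big([\![f_X]\!]([\![\mathcal E']\!]\eta[v])\big)_{X\text{ bound in }\mathcal B}.\tag{$*$}$$

The solution satisfies every equation and depends only on the values that $\eta$ gives to the free variables. We write $f\equiv g$ *in* $\mathcal E$ if $f$ and $g$ have the same value under $[\![\mathcal E]\!]\eta$ for all $\eta$.

Formulae can also be evaluated in a lattice. All our lattices have a greatest and a least element, which interpret $\mathsf{true}$ and $\mathsf{false}$.

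**Definition 2.1.** A *law* is an inequality $s\le t$ between constant-free formulae that is valid in $\mathbb B$. It is *proper* if it fails in some lattice. For a set $\Lambda$ of laws, a *$\Lambda$-lattice* is a lattice in which all of them are valid. For a set $H$ of equalities, $H\models_\Lambda f=g$ means that every valuation in a $\Lambda$-lattice that satisfies $H$ also satisfies $f=g$.

We read a relation $R$ on variables as the set of equalities $X=Y$ with $X\mathrel RY$.

**Definition 2.2.** A *$\Lambda$-bisimulation* of $\mathcal E$ is an equivalence $R$ on its bound variables such that, whenever $X\mathrel RY$, the variables $X$ and $Y$ have the same rank and $R\models_\Lambda f_X=f_Y$. We write $f\approx_\Lambda g$ *in* $\mathcal E$ if, for some $\Lambda$-bisimulation $R$,

$$R\cup\{X=f_X\mid X\text{ bound in }\mathcal E\}\models_\Lambda f=g .$$

The set $\Lambda$ is *affordable* if there is a polynomial-time algorithm that accepts $(\mathcal E,f,g)$ whenever $f\approx_\Lambda g$, and accepts only if $f\equiv g$.

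Bisimilar nodes of a structure graph, as defined in [11], are related already by $\approx_\emptyset$. For systems without free variables, deciding $\equiv$ amounts to solving the system, which is in NP ∩ coNP. A coNP lower bound can thus only be expected in the presence of free variables.

The next lemma is essentially due to Willemse [17]. Call an environment *$R$-constant* if it gives equal values to variables related by $R$. The *quotient* $\mathcal E/R$ keeps the equation of one representative per class, and replaces every bound variable by its representative.

**Lemma 2.3.** *Let $R$ be an equivalence on the bound variables of $\mathcal E$. Suppose that, whenever $X\mathrel RY$, the variables have the same rank and $f_X$ and $f_Y$ agree on all $R$-constant environments. Then $X\mathrel RY$ implies $X\equiv Y$, and each representative has the same solution in $\mathcal E/R$ as in $\mathcal E$.*

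*Proof.* Let $\mathcal E'$ be a suffix of $\mathcal E$ consisting of whole blocks, and let $\eta$ be $R$-constant. We show, by induction on the number of blocks, that $[\![\mathcal E']\!]\eta$ is $R$-constant and agrees with $[\![\mathcal E'/R]\!]\eta$ on representatives and free variables.

Each class lies within one block. By the induction hypothesis and the assumption on $R$, the map $(*)$ therefore preserves $R$-constant assignments. On these it agrees, at the representatives, with the corresponding map of the quotient. Both fixed points are reached by iteration from a constant assignment, which completes the induction. Finally, any environment can be made $R$-constant without changing it on free variables. ∎

Since $\mathbb B$ is a $\Lambda$-lattice, it follows that $f\approx_\Lambda g$ implies $f\equiv g$.

## 3 Laws That Cannot Be Afforded

We isolate one property of lattices that permits an unbounded case analysis, and then show that many familiar laws imply it.

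### 3.1 Separating lattices

**Definition 3.1.** Let $r\ge2$. A lattice is *$r$-separating* if the following holds for all elements $e,y_1,\dots,y_r,b_1,\dots,b_r$, where $b=b_1\wedge\dots\wedge b_r$. If

$$e\le y_1\vee\dots\vee y_r,\qquad y_i\le b_j\ \ (i\ne j),\qquad (e\vee y_j)\wedge b_j\le b\ \ (\text{all }j),$$

then $e\le b$.

Fix $r$ and put $k=r+1$. Let $\varphi$ be a propositional formula in 3-CNF. We let $\pi,\rho,\tau$ range over partial assignments to the variables of $\varphi$, and write $|\pi|$ for the size of the domain. Two partial assignments *conflict* if they differ on a common variable. Let $c_\pi$ be $\mathsf{true}$ if $\pi$ makes all literals of some clause false, and $\mathsf{false}$ otherwise.

The system $\mathcal E_\varphi$ has free variables $Y_\rho$ for $|\rho|\le k$. It consists of the equation

$$\nu T=\bigwedge_{|U|\le k}\ \bigvee_{\rho\in\mathbb B^U}(T\wedge Y_\rho),$$

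where $U$ ranges over sets of variables of $\varphi$, followed by an equation

$$\mu B_\pi=c_\pi\ \vee\bigvee_{\rho\text{ conflicts with }\pi}Y_\rho\ \vee\bigvee_{\tau\subsetneq\pi}B_\tau\ \vee\bigvee_{z}\big(B_{\pi[z:=\mathsf{false}]}\wedge B_{\pi[z:=\mathsf{true}]}\big)$$

for each $\pi$ with $|\pi|\le2k$. In the last disjunction, $z$ ranges over the variables outside the domain of $\pi$. That disjunction is omitted if $|\pi|=2k$. For fixed $r$, the system can be constructed in polynomial time.

**Lemma 3.2.** *If $\varphi$ is satisfiable, then $T\not\equiv T\wedge B_\emptyset$ in $\mathcal E_\varphi$.*

*Proof.* Let $\alpha$ satisfy $\varphi$, and make $Y_\rho$ true exactly when $\rho\subseteq\alpha$. Then $\mathsf{true}$ is a fixed point of the equation for $T$. Making $B_\pi$ false exactly when $\pi\subseteq\alpha$ gives a pre-fixed point of the second block. Hence $T$ is true and $B_\emptyset$ is false in the solution. ∎

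**Lemma 3.3.** *If $\varphi$ is unsatisfiable, then $T\le B_\emptyset$ under every valuation in an $r$-separating lattice that satisfies the equations of $\mathcal E_\varphi$.*

*Proof.* Say that $\pi$ *survives* for a lattice element $e$ if $e\not\le B_\pi$. The equations give three facts, for every $e$.

- Restrictions of a surviving assignment survive.
- A surviving assignment has a surviving extension to any larger domain of size at most $2k$.
- A surviving assignment falsifies no clause.

Suppose that $T\not\le B_\emptyset$. Among the elements $e\le T$ with $e\not\le B_\emptyset$, choose one for which the number of surviving assignments of size at most $k$ is least. We claim that on each domain $U$ with $|U|\le k$, fewer than $r$ assignments survive for $e$.

If not, partition $\mathbb B^U$ into sets $C_1,\dots,C_r$, each containing a survivor, and put

$$y_j=\bigvee_{\rho\in C_j}(T\wedge Y_\rho),\qquad b_j=\bigwedge_{\rho\in C_j}B_\rho .$$

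Then $e\le T\le\bigvee_jy_j$, and $y_i\le b_j$ for $i\ne j$. The first two facts give $\bigwedge_jb_j=B_\emptyset$. As the lattice is $r$-separating, there is a $j$ such that $e'=(e\vee y_j)\wedge b_j$ is not below $B_\emptyset$. Note that $e'\le T$, and that no member of $C_j$ survives for $e'$.

Let $\pi$, with $|\pi|\le k$, survive for $e'$. Extend it to an assignment $\tau$ on $\mathrm{dom}(\pi)\cup U$ that survives for $e'$. The restriction of $\tau$ to $U$ is not in $C_j$. So $\tau$ conflicts with every member of $C_j$, and $y_j\le B_\tau$. If $e\le B_\pi$, we would get $e'\le e\vee y_j\le B_\tau$, which is false. Hence $\pi$ survives for $e$. Thus $e'$ has strictly fewer survivors than $e$. This contradiction proves the claim.

Now start with $U=\emptyset$, on which one assignment survives for $e$. Add variables to $U$ one at a time, as long as some variable increases the number of survivors. By the claim, this stops with $|U|\le r-2$. Fix a survivor $\pi$ on $U$. For each variable $z\notin U$, exactly one extension of $\pi$ to $U\cup\{z\}$ survives. These extensions together define a total assignment $\alpha$.

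For a clause with variable set $W$, some extension of $\pi$ to $U\cup W$ survives, since $|U\cup W|\le k$. It agrees with $\alpha$ and does not falsify the clause. So $\alpha$ satisfies $\varphi$, a contradiction. ∎

**Theorem 3.4.** *Suppose that, for some fixed $r$, every $\Lambda$-lattice is $r$-separating. Then it is coNP-hard to distinguish inputs $(\mathcal E,f,g)$ with $f\approx_\Lambda g$ from inputs with $f\not\equiv g$, even for systems of two blocks. In particular, $\Lambda$ is not affordable unless P = NP.*

*Proof.* Map $\varphi$ to $(\mathcal E_\varphi,\,T,\,T\wedge B_\emptyset)$ and apply Lemmata 3.2 and 3.3, with the identity as the bisimulation. ∎

### 3.2 The classical laws

Let $\mathbf A$ be the seven-element lattice of all subsets of $\{0,1,2\}$ other than $\{1,2\}$, ordered by inclusion. Huhn's *$m$-distributive law* [7] is

$$x\wedge\bigvee_{i=1}^{m+1}y_i\ \le\ \bigvee_{j=1}^{m+1}\Big(x\wedge\bigvee_{i\ne j}y_i\Big).$$

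**Corollary 3.5.** *Unless P = NP, a set $\Lambda$ is not affordable if all $\Lambda$-lattices satisfy one of the following, or all satisfy its dual:*

1. *a fixed proper law $x\wedge(y_1\vee y_2)\le t$;*
2. *a fixed law that fails in $\mathbf A$;*
3. *the $m$-distributive law, for a fixed $m\ge1$.*

*Proof.* Exchanging $\wedge$ with $\vee$ and $\mu$ with $\nu$ shows that $\Lambda$ is affordable exactly when its dual is. It therefore suffices to verify the hypothesis of Theorem 3.4 in the three cases.

*Case 1.* Let $\hat u$ be the value of a formula $u$ in $\mathbf A$ when $x=\{0\}$, $y_1=\{1\}$, $y_2=\{2\}$ and all other variables are $\emptyset$. By induction on $u$, the following hold in every lattice:

$$j\in\hat u\ \Rightarrow\ y_j\le u\quad(j=1,2),\qquad\qquad 0\in\hat u\ \Rightarrow\ x\wedge(y_1\vee y_2)\le u.\tag{$\dagger$}$$

As the law is proper, $0\notin\hat t$. Hence $\hat t$ also omits $1$ or $2$.

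Take elements of a $\Lambda$-lattice that satisfy the premises of Definition 3.1 for $r=2$. Evaluate formulae with $x=e$, with the given $y_1,y_2$, and with all other variables false. Let $\{i,j\}=\{1,2\}$. A direct induction shows that $j\notin\hat u$ implies $u\le e\vee y_i$.

A second induction, for both values of $j$ at once, shows that $0,j\notin\hat u$ implies $u\le b_j$. The only case that is not immediate is $u=u_1\wedge u_2$, where $\hat u_1$ omits $j$, while $\hat u_2$ contains $j$ and omits $0$. Then $\hat u_2=\{j\}$, so $u_2\le b_i$ by induction, and $u\le(e\vee y_i)\wedge b_i\le b_j$.

The law now gives $e\le t\le b_j$ for an index $j\notin\hat t$. The premises are symmetric in the two indices, so $e\le b_i$ as well. The lattice is thus 2-separating.

*Case 2.* Every element of $\mathbf A$ is $\hat u$ for some constant-free $u$. So the law has a substitution instance $s\le t$ with $\hat s\not\subseteq\hat t$. For $j=1,2$, membership of $j$ is a homomorphism from $\mathbf A$ to $\mathbb B$, and the law holds in $\mathbb B$. Hence $0\in\hat s\setminus\hat t$. By $(\dagger)$, all $\Lambda$-lattices satisfy $x\wedge(y_1\vee y_2)\le t$. This law fails in $\mathbf A$, so Case 1 applies.

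*Case 3.* Take $r=m+1$. The law gives $e\le\bigvee_j\big(e\wedge\bigvee_{i\ne j}y_i\big)\le\bigvee_j\big((e\vee y_j)\wedge b_j\big)\le b$. ∎

The lattice $\mathbf A$ is neither modular nor meet-semidistributive. So Case 2 covers the modular law, and any laws that force either form of semidistributivity. A lattice with $m$ elements is $m$-distributive, so Case 3 covers the laws of each finite lattice.

## 4 An Affordable Law

### 4.1 The law and the deduction rules

**Definition 4.1.** For $i=1,2,3$, let $c_i=x_i\vee x_i'$. Put $t_0=\mathsf{false}$ and

$$t_{d+1}=\bigvee_{i\ne j}\Big(\big(c_j\wedge(x_i\vee t_d)\big)\vee\big(c_j\wedge(x_i'\vee t_d)\big)\Big),$$

where the disjuncts $t_0$ are dropped from $t_1$. Then $\lambda$ is the inequality $c_1\wedge c_2\wedge c_3\le t_7$.

By induction, $t_d\le t_{d+1}$ in every lattice.

**Lemma 4.2.** *The inequality $\lambda$ is a proper law, and it fails in a finite lattice.*

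*Proof.* In $\mathbb B$, if all $c_i$ are true, then so is $t_1$, and hence $t_7$.

Next, take the six variables together with an extra element $\star$. Consider the lattice of those subsets that contain $\star$ whenever they contain both $x_i$ and $x_i'$ for some $i$. Interpret each variable by its singleton. Then $c_j=\{x_j,x_j',\star\}$, and $t_d=\emptyset$ for all $d$ by induction. But $\star\in c_1\wedge c_2\wedge c_3$. ∎

Ranks play no role until Section 4.4, so we work with a plain form of structure graph.

**Definition 4.3.** A *graph with hypotheses* consists of a finite set of nodes, a successor relation $\to$, and a set $H$ of ordered pairs of nodes. A node may be decorated by one of $\blacktriangle$ and $\blacktriangledown$. A *model* in a lattice is a map $h$ from nodes to lattice elements such that:

- $h(a)=\bigwedge_{a\to b}h(b)$ if $a\blacktriangle$;
- $h(a)=\bigvee_{a\to b}h(b)$ if $a\blacktriangledown$;
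- $h(a)\le h(b)$ if $(a,b)\in H$.

Fix such a graph, with $n$ nodes. A *label* is a set of one or two nodes. We let $\Gamma,\Delta$ range over labels, and write $a$ for $\{a\}$. The notation $\Gamma\sqsubseteq\Delta$ abbreviates "$\Gamma\vdash c$ for all $c\in\Delta$". The relation $\vdash$ is the least one closed under the following rules.

$$(1)\ \frac{a\in\Gamma}{\Gamma\vdash a}\qquad(2)\ \frac{\Gamma\sqsubseteq\Delta\quad\Delta\vdash a}{\Gamma\vdash a}\qquad(3)\ \frac{(a,b)\in H}{a\vdash b}$$

$$(4)\ \frac{a\blacktriangle\quad a\to b}{a\vdash b}\qquad(5)\ \frac{a\blacktriangle\quad\forall b\,(a\to b\Rightarrow\Gamma\vdash b)}{\Gamma\vdash a}$$

$$(6)\ \frac{a\blacktriangledown\quad a\to b}{b\vdash a}\qquad(7)\ \frac{a\blacktriangledown\quad\forall b\,(a\to b\Rightarrow\{b,c\}\vdash e)}{\{a,c\}\vdash e}$$

By (1) and (2), $\sqsubseteq$ is a preorder. The rule instances have total size $O(n^5)$, so $\vdash$ can be computed in that time. Reading a label as a conjunction, every rule is sound for models in $\mathbb B$.

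It remains to show that the rules derive everything that $\lambda$ implies. We do so by building a $\lambda$-lattice with a model whose order is exactly $\vdash$.

### 4.2 Stages

The lattice will consist of closed sets of *points*, each carrying a label. Whenever a point violates $\lambda$, we add points that put it into $t_7$. The danger is that repairing these new points in turn requires ever larger labels. The nesting in $t_7$ prevents this. A derivation that unfolds a repair twice has already collected an old reason for the repaired point, and has no use for what lies deeper.

A *stage* consists of finitely many points and finitely many *implications* $p\leftarrow S$. The *head* $p$ is a point, and the *body* $S$ is a set of points. A set is *closed* if it contains the head of every implication whose body it contains. We write $\mathrm{cl}(T)$ for the least closed superset of $T$. Every implication is either *primary* or *secondary*. A point receives all its primary implications when it is created.

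Each point $p$ has a label $\Gamma_p$. We write $p\vdash a$ for $\Gamma_p\vdash a$, and $p\sqsubseteq q$ for $\Gamma_p\sqsubseteq\Gamma_q$. A set $S$ *justifies* $p$ if $p\vdash a$ for every node $a$ such that $q\vdash a$ for all $q\in S$.

Each point is either *outer* or *inner*. An inner point $p$ has a *core* $Z_p$, which is a set of outer points that justifies $p$. For a point $p$ and a set $C$ of outer points, a set $T$ is *adequate for $(p,C)$* if one of the following holds.

- **(A)** $T$ contains an inner point $q$ with $p\sqsubseteq q$ and $Z_q=C$.
- **(B)** $\mathrm{cl}(T)$ contains an outer point $q$ with $p\sqsubseteq q$.
- **(C)** $C\subseteq\mathrm{cl}(T)$.

The *initial stage* has an outer point $[a]$ with label $\{a\}$ for each node $a$. If $a\blacktriangledown$, it has the primary implication $[a]\leftarrow\{[b]\mid a\to b\}$. In addition, every point $p$, whether initial or created later, receives the primary implications $p\leftarrow\{[a]\}$ for all $a$ with $p\vdash a$. We call these its *label implications*.

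All other stages arise from the initial one by two operations.

**Meet$(q,q',\Gamma)$** requires outer points $q,q'$ with $\Gamma\sqsubseteq\Gamma_q$ and $\Gamma\sqsubseteq\Gamma_{q'}$. It creates an outer point $z$ with label $\Gamma$ and primary implications $z\leftarrow\{q\}$ and $z\leftarrow\{q'\}$.

**Seal$(p,S,S',Z,C)$** requires that:

- $p\in\mathrm{cl}(S\cup S')$;
- $C$ is a set of outer points that justifies $p$, and $C=Z_p$ if $p$ is inner;
- $S\cup Z$ is adequate for $(p,C)$.

It creates first a point $w$ and then a point $v$, both with label $\Gamma_p$. The point $w$ is inner, with core $C$. The point $v$ is outer if $p$ is outer, and is otherwise inner with core $C$. The operation adds the primary implications

$$w\leftarrow\{p\},\qquad w\leftarrow S\cup Z,\qquad v\leftarrow\{p\},\qquad v\leftarrow S'\cup\{w\},$$

and the secondary implication

$$p\leftarrow S\cup\{v\}.$$

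We call $v$ a *copy* of $p$, and close this relation under reflexivity and transitivity. A copy has the same label and kind as the original, and the same core if it is inner.

**Lemma 4.4.** *In every stage, the set $\{p\mid p\vdash a\}$ is closed for each node $a$.*

*Proof.* We show, by induction on the number of operations, that each body justifies its head. Consider an initial implication $[a]\leftarrow\{[b]\mid a\to b\}$. If $b\vdash e$ for all successors $b$, then $\{b,a\}\vdash e$ for all of them, and rule (7) gives $a\vdash e$.

Every other implication, except $w\leftarrow S\cup Z$, has in its body a point $q$ with $\text{head}\sqsubseteq q$. In that case rule (2) applies.

For the exception, let $q\vdash a$ for all $q\in S\cup Z$. By induction, this holds for all $q\in\mathrm{cl}(S\cup Z)$ in the preceding stage. Each of (A), (B) and (C) then gives $p\vdash a$, and hence $w\vdash a$. ∎

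The next lemma says that secondary implications achieve nothing, except that they let a copy stand in for its original.

**Lemma 4.5.** *Let $T$ be a set of points in a stage. Let $D$ be the least set that is closed under the primary implications and contains every point of $\mathrm{cl}(T)$ that has a copy in $T$. Then $D=\mathrm{cl}(T)$. In particular, if $p\in\mathrm{cl}(T)$, then $T$ contains a copy of $p$, or $\mathrm{cl}(T)$ contains the body of a primary implication of $p$.*

*Proof.* Clearly $T\subseteq D\subseteq\mathrm{cl}(T)$. We show that $D$ is closed under the secondary implications, by induction on the order in which they were added. Let $p\leftarrow S\cup\{v\}$ stem from Seal$(p,S,S',Z,C)$, and let $S\cup\{v\}\subseteq D$. Then $p\in\mathrm{cl}(T)$. There are four possible reasons for $v\in D$.

- $T$ contains a copy of $v$. This is also a copy of $p$, so $p\in D$.
- A label implication of $v$ applies. The point $p$ has a label implication with the same body, so $p\in D$.
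- The implication $v\leftarrow\{p\}$ applies. Then $p\in D$.
- The implication $v\leftarrow S'\cup\{w\}$ applies. Then $S\cup S'\subseteq D$. Before the operation, $p$ was derivable from $S\cup S'$. The set $D$ is closed under all implications that existed then, so $p\in D$. ∎

**Lemma 4.6.** *Let $p\in\mathrm{cl}(T)$ in some stage.*

1. *If $p$ is outer, then $T$ contains a point $q$ with $p\sqsubseteq q$, or $\mathrm{cl}(T)$ contains a point $[a]$ with $p\vdash a$.*
2. *If $p$ is inner, then $T$ is adequate for $(p,Z_p)$.*

*Proof.* Both parts go by induction on the order of creation, using Lemma 4.5.

*Part 1.* The claim is immediate if $p$ is initial, if $T$ contains a copy of $p$, or if a label implication of $p$ applies. If $\mathrm{cl}(T)$ contains an older outer point $q$ with $p\sqsubseteq q$, the claim follows from the induction hypothesis for $q$. This settles the points created by Meet.

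What remains is that $p$ is the point $v$ of Seal$(p_0,S,S',Z,C)$, with $p_0$ outer. If $p_0\in\mathrm{cl}(T)$, we are done by induction. Otherwise $S'\cup\{w\}\subseteq\mathrm{cl}(T)$, and we apply Lemma 4.5 to $w$. The body $S\cup Z$ is not contained in $\mathrm{cl}(T)$, since $S\cup S'\subseteq\mathrm{cl}(T)$ would give $p_0\in\mathrm{cl}(T)$. Neither is the body $\{p_0\}$. So $T$ contains a copy of $w$, or a label implication of $w$ applies. As $\Gamma_w=\Gamma_p$, the claim follows.

*Part 2.* A copy of $p$ in $T$ gives (A), and a label implication gives (B). Suppose next that $\mathrm{cl}(T)$ contains an older inner point $q$ with $p\sqsubseteq q$ and $Z_q=Z_p$. By induction, $T$ is adequate for $(q,Z_p)$, and hence for $(p,Z_p)$.

Now let $p$ be created by Seal$(p_0,S,S',Z,C)$, so that $Z_p=C$. Three bodies remain to be considered.

- The body $\{p_0\}$ gives (B) if $p_0$ is outer, and an older point $q$ as above if $p_0$ is inner.
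- The body $S'\cup\{w\}$ gives such a point, viz. $w$.
- The body $S\cup Z$ was adequate for $(p_0,C)$. If this was by (A), it contains such a point $q$. If it was by (B) or (C), the same condition holds for $T$, because $\mathrm{cl}(S\cup Z)\subseteq\mathrm{cl}(T)$. ∎

### 4.3 Enforcing the law

Fix six sets $S_i,S_i'$ ($i=1,2,3$) of points of some stage, and put $T_i=S_i\cup S_i'$. In this and any later stage, the closed sets form a lattice. Let $V_d$ be the value of $t_d$ in it for $x_i=\mathrm{cl}(S_i)$ and $x_i'=\mathrm{cl}(S_i')$. The value of $c_i$ is then $\mathrm{cl}(T_i)$. Further operations can only enlarge these sets.

**Lemma 4.7.**

1. *If $p$ is outer and $p\in\mathrm{cl}(T_i)\cap\mathrm{cl}(T_j)$ for some $i\ne j$, then finitely many operations achieve $p\in V_4$.*
2. *If $p$ is any point of $\mathrm{cl}(T_1)\cap\mathrm{cl}(T_2)\cap\mathrm{cl}(T_3)$, then finitely many operations achieve $p\in V_7$.*

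*Proof.* We start with an observation. Let $p\in\mathrm{cl}(T_i)\cap\mathrm{cl}(T_j)$ with $i\ne j$. Let $S,S'$ be $S_i,S_i'$ in either order, and let $Z\subseteq V_d$. After Seal$(p,S,S',Z,C)$, the points $w$, $v$ and $p$ all lie in $\mathrm{cl}(T_j)$. The implications with bodies $S\cup Z$, $S'\cup\{w\}$ and $S\cup\{v\}$ then give, in turn,

$$w\in V_{d+1},\qquad v\in V_{d+2},\qquad p\in V_{d+3}.\tag{$\ddagger$}$$

*Part 1.* Suppose first that $T_i$ or $T_j$ contains a point $q$ with $p\sqsubseteq q$. By symmetry, assume that $q\in S$, where $S$ is one of $S_i,S_i'$ and $S'$ is the other. Put $C=\{q\}$ if $q$ is outer, and $C=Z_q$ if $q$ is inner. Then $C$ justifies $p$, and $S$ is adequate for $(p,C)$, by (B) or (A) respectively. After Seal$(p,S,S',\emptyset,C)$, we have $p\in V_3\subseteq V_4$ by $(\ddagger)$.

Otherwise, Lemma 4.6 gives $[a]\in\mathrm{cl}(T_i)$ and $[a']\in\mathrm{cl}(T_j)$ with $p\vdash a$ and $p\vdash a'$. Let $N$ be the set of nodes $b$ such that $T_i$ contains a copy of $[b]$. Define $N'$ likewise from $T_j$. For each $b\in N$ and $b'\in N'$, choose such copies $q\in T_i$ and $q'\in T_j$. These are outer, so we may perform Meet$(q,q',\{b,b'\})$. Let $Z$ be the set of points so created. Each of them lies in $\mathrm{cl}(T_j)$ and in one of $\mathrm{cl}(S_i)$ and $\mathrm{cl}(S_i')$. Hence $Z\subseteq V_1$.

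We check that $Z$ justifies $p$. Suppose that $\{b,b'\}\vdash e$ for all $b\in N$ and $b'\in N'$. The primary implications of initial points involve only initial points. By Lemma 4.5, $[a]$ is therefore derivable by these implications from $\{[b]\mid b\in N\}$. Likewise, $[a']$ is derivable by them from $\{[b']\mid b'\in N'\}$.

For any fixed node $c'$, the set $\{[c]\mid\{c,c'\}\vdash e\}$ is closed under these implications, by rules (1), (2) and (7). Taking $c'=b'$ gives $\{a,b'\}\vdash e$ for all $b'\in N'$. Taking $c'=a$ then gives $\{a,a'\}\vdash e$. So $p\vdash e$ by rule (2).

We may thus perform Seal$(p,S_i,S_i',Z,Z)$, where adequacy holds by (C). Now $(\ddagger)$ gives $p\in V_4$.

*Part 2.* By Part 1, we may assume that $p$ is inner. By Lemma 4.6, each of $T_1,T_2,T_3$ is adequate for $(p,Z_p)$.

Suppose that (A) holds for some $T_i$. Let $S$ be one of $S_i,S_i'$ that contains the witness, and let $S'$ be the other. Then Seal$(p,S,S',\emptyset,Z_p)$ achieves $p\in V_3\subseteq V_7$.

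Otherwise, among the three sets there are two, $T_i$ and $T_j$, that both satisfy (B) or both satisfy (C). If both satisfy (C), put $Z=Z_p$. If both satisfy (B), with witnesses $q$ and $q'$, perform Meet$(q,q',\Gamma_p)$ and let $Z$ consist of the new point. In either case, $Z$ is a set of *outer* points in $\mathrm{cl}(T_i)\cap\mathrm{cl}(T_j)$, and it is adequate for $(p,Z_p)$.

Applying Part 1 to each of its points achieves $Z\subseteq V_4$. After Seal$(p,S_i,S_i',Z,Z_p)$, we have $p\in V_7$ by $(\ddagger)$. ∎

**Theorem 4.8.** *Every graph with hypotheses has a model $h$ in a $\lambda$-lattice such that, for all nodes $a$ and $b$, we have $h(a)\le h(b)$ if and only if $a\vdash b$.*

*Proof.* Start with the initial stage and proceed in rounds. In each round, list the finitely many choices of six sets $S_i,S_i'$ and a point $p\in\bigcap_i\mathrm{cl}(T_i)$ in the current stage. Apply Lemma 4.7(2) to each of them in turn. Let $L$ be the lattice of closed sets for the union of all stages.

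To verify $\lambda$ in $L$, assign closed sets to the six variables and let $p\in c_1\wedge c_2\wedge c_3$. Bodies are finite. So there are finite sets $S_i\subseteq x_i$ and $S_i'\subseteq x_i'$ such that $p\in\bigcap_i\mathrm{cl}(T_i)$ at the start of some round. At the end of that round, $p\in V_7$. By induction on formulae, $V_7$ is contained in the value of $t_7$ in $L$.

Put $h(a)=\{p\mid p\vdash a\}$. This set is closed by Lemma 4.4, and the label implications show that $h(a)=\mathrm{cl}(\{[a]\})$. Hence $h(a)\subseteq h(b)$ if and only if $a\vdash b$.

It remains to see that $h$ is a model. The hypotheses hold by rule (3). If $a\blacktriangle$, then $h(a)$ is the intersection of the sets $h(b)$ with $a\to b$, by rules (2), (4) and (5). If $a\blacktriangledown$, then $h(a)$ contains these sets by rule (6), and $[a]$ lies in their join by its initial implication. ∎

Every finite lattice presentation can be written as a graph with hypotheses. In the language of lattice theory, one polynomial-time algorithm therefore accepts every instance of the uniform word problem that holds in the proper variety defined by $\lambda$, and rejects every instance that fails in $\mathbb B$.

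### 4.4 The test

**Theorem 4.9.** *The proper law $\lambda$ is affordable, with a test that runs in time $O(n^6)$ on inputs of size $n$. Within the same time, one can compute an equivalence $R^*$ that contains every $\lambda$-bisimulation of $\mathcal E$ and whose quotient $\mathcal E/R^*$ preserves the solution.*

*Proof.* Given $(\mathcal E,f,g)$, take as nodes all variables and subformulae that occur in the input. Decorate conjunctions by $\blacktriangle$ and disjunctions by $\blacktriangledown$, with their arguments as successors. A model is then a valuation, extended to subformulae, that satisfies the hypotheses. Write $a\sim_Hb$ if both $a\vdash b$ and $b\vdash a$ are derivable with hypotheses $H$. This is an equivalence.

Let $R_0$ relate the bound variables of equal rank, and put

$$R_{l+1}=\{(X,Y)\in R_l\mid f_X\sim_{R_l}f_Y\}.$$

These equivalences decrease, and reach a limit $R^*$ within $n$ rounds of cost $O(n^5)$ each. The test accepts if $f\sim_Hg$, where $H$ consists of $R^*$ and the pairs $(X,f_X)$ and $(f_X,X)$ for all bound $X$.

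The rules are sound for $\mathbb B$, so $R^*$ satisfies the assumptions of Lemma 2.3. This gives the claim about the quotient. It also shows that every solution of $\mathcal E$ satisfies $H$. So the test accepts only if $f\equiv g$.

Conversely, let $R$ be a $\lambda$-bisimulation. We have $R\subseteq R_0$. Suppose that $R\subseteq R_l$ and $X\mathrel RY$. The model $h$ that Theorem 4.8 gives for the hypotheses $R_l$ satisfies $R$. Hence $h(f_X)=h(f_Y)$, which means that $f_X\sim_{R_l}f_Y$. So $R\subseteq R_{l+1}$, and by induction $R\subseteq R^*$.

If $f\approx_\lambda g$ is witnessed by $R$, then the model given for the hypotheses $H$ satisfies $R$ and all equations of $\mathcal E$. It therefore identifies $f$ and $g$, and the test accepts. ∎

## 5 Application

Let $p$ and $q$ be constant-free formulae over free variables that differ in some lattice. Consider the system

$$(\nu Z_1=q\wedge Z_2)\ (\nu Z_2=p\wedge Z_3)\ \cdots\ (\nu Z_m=p\wedge Z_1).$$

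Its only bisimulation modulo the lattice laws is the identity. Indeed, if such a bisimulation relates $Z_i$ and $Z_j$, then it relates $Z_{i+1}$ and $Z_{j+1}$, with indices modulo $m$. To see this, make the free variables and the class of $Z_{i+1}$ true, and everything else false. A bisimulation other than the identity would thus relate $Z_1$ to another variable. Making all $Z_i$ true would then give $p=q$ in every lattice.

Now take $p=c_1\wedge c_2\wedge c_3$ and $q=p\wedge t_7$. The total relation is a $\lambda$-bisimulation, so Theorem 4.9 reduces the $m$ equations to one.

The same happens for $p=x\wedge(y\vee z)$ and $q=(x\wedge y)\vee(x\wedge z)$. The test derives $\{y,x\}\vdash q$ and $\{z,x\}\vdash q$, and rules (7) and (2) yield $p\vdash q$. The difference between the two laws lies in what can be guaranteed. Consequences of $\lambda$ are found even if their derivation passes through formulae that do not occur in the system. For distributivity, Corollary 3.5 rules out such a guarantee for every sound polynomial-time test, unless P = NP.

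## 6 Conclusions

Structure graphs can afford the lattice laws and at least one law more. Unless P = NP, they cannot afford any of the classical weakenings of distributivity covered by Corollary 3.5, once free variables are allowed. The two results also mark a limit of a proof technique. The hardness reduction of Section 3 refutes its negative instances in $\mathbb B$. By Theorem 4.8, no reduction with that property can work for every proper variety of lattices, unless P = NP.

We have not classified the affordable laws. Under the same assumption, a proper law with left-hand side $x\wedge(y\vee z)$ is never affordable, whereas a conjunction of three binary disjunctions admits an affordable one. Two disjunctions, or a single longer one, remain open. We have also not determined the complexity of the exact word problem for $\lambda$, and we make no claim that the test is efficient in practice.
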